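# Approximating Joint Downlink-Uplink Beamforming for Wireless Federated Learning: A Square-Root Law in the Number of Antennas

Claude

*Autonomous unpublished manuscript*

**Abstract.** In analog federated learning (FL), the downlink beam, the uplink beam and the device powers jointly determine how much channel noise enters the model. Existing joint designs are local searches with no guarantee relative to the optimum. In this paper, we determine how closely the optimum can be approached in polynomial time, as a function of the number $N$ of base station antennas. We first show that the design objective of Zhang et al. has the same minimum, up to constants, as the worst-case error floor of training. We then give an algorithm with approximation ratio $O(\sqrt N)$ for arbitrary channels and any number of devices. Under the planted clique conjecture, no polynomial-time algorithm has ratio $N^{1/2-\epsilon}$, even for $N^2$ devices with reciprocal channels of equal norm. In comparison, the best ratio of a separate-link design is $\Theta(N)$. Thus, in the worst case, joint design is worth the full array gain, and half of that gain in decibels can be guaranteed efficiently. For quadratic losses, a constant ratio is achievable.

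## I. Introduction

Federated learning (FL) trains a model through repeated exchanges between a server and many devices [1]. When the server is a base station (BS), analog transmission lets the uplink channel itself aggregate the local models [2]. Noise then enters training on both links. Its effect is analyzed in [3]–[5].

Zhang, Dong, Liang, Afana and Ahmed [6] introduced joint downlink-uplink beamforming for this setting. They bound the training loss by a weighted sum of inverse signal-to-noise ratios (SNRs) and minimize it by block coordinate descent. In simulation, they observe a large gain over separate-link design. Their work leaves open whether the bound reflects the actual loss, how large the gain can be, and how much of it an efficient algorithm can secure.

Classical beamforming guarantees do not answer these questions. Multicasting to a prescribed set of $K$ users is NP-hard [7], and semidefinite relaxation (SDR) approximates it within $O(K)$ [8]. In the joint problem, however, uplink power control decides which devices the downlink must serve. This resembles multicasting with admission control [9], except that the value of the admitted set is itself the optimum of a beamforming problem. We know of no earlier approximation guarantee for the joint problem.

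Several of our tools have precedents. Data vectors serve as candidate directions in algorithms for sparse principal components and matrix norms [10], [11]. Greedy selection by value per cost is standard in budgeted coverage [12]. Planted clique reductions are known for sparse principal components and restricted isometry certification [13], [14], and entrywise products of random vectors are studied in [15].

### A. Contributions

- We characterize the worst-case error floor of training up to constants. Minimizing this floor and minimizing the objective of [6] are equivalent up to constant factors.
- We give a polynomial-time algorithm with ratio $O(\sqrt N)$, independent of $K$, for both uplink modes of [6] (Theorem 1). Separate-link design cannot do better than order $N$, whatever its running time.
- We prove that the exponent $1/2$ is optimal under the planted clique conjecture (Theorem 2).
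- We obtain a constant ratio for quadratic losses, which traces the hardness to the nonlinearity of local training.

### B. Organization and Notation

Section II gives the model, and Section III formulates and reduces the design problem. Section IV develops the algorithms. Section V gives the hardness results, and Section VI concludes.

*Notation:* $(\cdot)^{\mathsf H}$ is the conjugate transpose, $\|\cdot\|$ is the Euclidean norm, and $\mathbf e_k$ is a standard basis vector. For weights $\mu_k$, we write $\mu(\mathcal S)=\sum_{k\in\mathcal S}\mu_k$. A star on an objective denotes its infimum.

## II. System Model

### A. FL System

A BS and $K$ devices train a model $\boldsymbol\theta\in\mathbb R^D$. In each round, the BS broadcasts the model, every device takes $J$ gradient steps of size $\eta$, and the results are aggregated over the air. The local losses are $L$-smooth and $\lambda$-strongly convex, with $0<\lambda<L$.

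We use the step sizes of [6, Corollary 1], namely $\frac1{10L}\le\eta J<\frac1{2L}$. The constant $V_t$ of [6] is then
$$V=\frac{2\eta JL}{1-2\eta JL}\ge\frac14 .$$

### B. Wireless Communication Model

The BS has $N$ antennas and each device has one. Each complex symbol carries two model entries. Let $\mathbf h_k,\mathbf g_k\in\mathbb C^N$ be the downlink and uplink channels of device $k$.

We absorb the power budgets and noise levels into the channels. In the notation of [6], the physical channels are multiplied by $\sqrt{DP^{\rm dl}}/(\sigma_{\rm d}\|\boldsymbol\theta_t\|)$ and $\sqrt{DP_k^{\rm ul}}/(\sigma_{\rm u}\|\boldsymbol\theta_t\|)$, respectively.

A *design* consists of a unit downlink beam $\mathbf w$, a unit uplink beam $\mathbf u$, and device weights $|a_k|\le1$. Define
$$x_k=|\mathbf w^{\mathsf H}\mathbf h_k|^2,\qquad \alpha_k=a_k\mathbf u^{\mathsf H}\mathbf g_k,\qquad A=\sum_k\alpha_k,\qquad \rho_k=\frac{\alpha_k}{A}.$$
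We require $A\neq0$, and $x_k>0$ whenever $\alpha_k\ne0$. We assume that such a design exists. Terms with $\alpha_k=0$ are omitted from sums involving $\rho_k$.

Device $k$ receives the model with circular Gaussian noise of variance $1/x_k$ per complex entry. The BS obtains the $\rho_k$-weighted sum of the local models with noise of variance $1/|A|^2$. All noises are independent. There are two uplink modes:

1. *Receive beamforming only:* $a_k\in[0,1]$.
2. *Transmit-receive beamforming:* the phase of $a_k$ makes $\alpha_k\ge0$.

## III. The Joint Downlink-Uplink Beamforming Problem

### A. Formulation

After removing the factor $LD/2$, the per-round problem $\mathcal P_3^t$ of [6] is to minimize
$$H=V\Big(\sum_k|\mathrm{Re}\,\rho_k|\Big)\sum_k\frac{|\mathrm{Re}\,\rho_k|}{x_k}+\sum_k\frac{|\rho_k|^2}{x_k}+\frac1{2|A|^2}\tag{1}$$
over all designs in the given mode. An algorithm has *ratio* $r$ if, on every instance, its output is within a factor $r$ of the infimum with probability at least $2/3$.

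We also use
$$H_0=V\Big(\sum_k\frac{|\mathrm{Re}\,\rho_k|}{\sqrt{x_k}}\Big)^2+\frac1{2|A|^2}.\tag{2}$$
The Cauchy–Schwarz inequality gives $H_0\le H$.

### B. Error Floor of the Global Training Loss

Objective (1) comes from an upper bound, so we first compare it with the actual loss. To isolate the channel noise, let all devices share a loss $F$ and use exact gradients. Hold the normalized channels and a transmit-receive design fixed over the rounds. The worst-case error floor is
$$\mathcal E=\sup_F\ \limsup_{t\to\infty}\big(\mathbb E[F(\boldsymbol\theta_t)]-F^\star\big),$$
where $F$ ranges over all $L$-smooth, $\lambda$-strongly convex functions.

**Proposition 1.** There are constants $c,c'>0$, depending only on $\lambda,L,\eta,J$, such that every transmit-receive design satisfies $cDH_0\le\mathcal E\le c'DH_0$.

*Proof:* See Appendix A.

The common-loss assumption is needed only for statements about error floors. Our results on $H$ do not use it.

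### C. An Equivalent Selection Problem

For unit beams and a nonempty device set $\mathcal S$, define
$$\Phi(\mathbf w,\mathbf u,\mathcal S)=\max\Big\{\frac{V}{\min_{k\in\mathcal S}x_k},\ \Big(\sum_{k\in\mathcal S}|\mathbf u^{\mathsf H}\mathbf g_k|\Big)^{-2}\Big\}.\tag{3}$$
Set $\Phi=\infty$ for the empty set.

**Lemma 1.** The following conversions take polynomial time and keep both beams.

(a) Every design yields a set $\mathcal S$ with $\Phi\le8H_0$.

(b) Every triple with finite $\Phi$ yields, in either mode, a design with $H\le21\Phi$.

*Proof:* See Appendix B.

It follows that
$$\Phi^\star/8\le H_0^\star\le H^\star\le21\Phi^\star .$$
Hence a ratio $r$ for any one of $\Phi,H_0,H$ gives a ratio $168r$ for the others. By Proposition 1, the same holds for $\mathcal E$, with a constant that depends on the learning parameters.

From now on, we replace $\mathbf h_k$ by $\mathbf h_k/\sqrt V$ whenever we work with $\Phi$, so that $V=1$ in (3).

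**Remark 1.** The optimal values of (1) in the two modes differ by at most a constant factor. Once the powers are optimized, phase alignment at the devices has bounded value for this objective.

## IV. Joint Downlink-Uplink Design with a Guarantee

### A. Building Blocks

The *uplink gain* of a device set is
$$G(\mathcal S)=\max_{\|\mathbf u\|=1}\sum_{k\in\mathcal S}|\mathbf u^{\mathsf H}\mathbf g_k|.$$
It is monotone in $\mathcal S$.

**Lemma 2.** For disjoint sets, $G(\mathcal S\cup\mathcal S')^2\ge G(\mathcal S)^2+G(\mathcal S')^2$. Moreover, one can find in polynomial time, with exponentially small failure probability, a unit beam $\mathbf u_{\mathcal S}$ whose value $\widehat G(\mathcal S)=\sum_{k\in\mathcal S}|\mathbf u_{\mathcal S}^{\mathsf H}\mathbf g_k|$ satisfies $\widehat G(\mathcal S)^2\ge G(\mathcal S)^2/2$.

The next lemma is the Gaussian randomization of [7], [8], with some devices allowed to fail.

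**Lemma 3.** Let $\mathbf W\succeq0$ with $0<\operatorname{tr}\mathbf W\le1$, and let $\mu_k\ge0$. Draw $\boldsymbol\xi\sim\mathcal{CN}(\mathbf 0,\mathbf W)$ and set $\mathbf w=\boldsymbol\xi/\|\boldsymbol\xi\|$. With probability at least $3/4$, the devices satisfying
$$|\mathbf w^{\mathsf H}\mathbf h_k|^2\ge\mathbf h_k^{\mathsf H}\mathbf W\mathbf h_k/128$$
carry at least half of the total weight.

Put $\nu=\sqrt N$. Let $\mathcal Z$ be the set of integer powers of two in $[1/2,\nu]$, and let $\ell=|\mathcal Z|\le2+\log_2\nu$. If one beam serves a group of weak devices, then the channel of one member is correlated with a substantial part of the group.

**Lemma 4.** Suppose that $\|\mathbf h_k\|^2\le\nu$ and $|\mathbf w^{\mathsf H}\mathbf h_k|\ge1$ for all $k\in\mathcal R$, where $\|\mathbf w\|=1$. For any nonnegative weights with $\mu(\mathcal R)>0$, there are $j\in\mathcal R$ and $z\in\mathcal Z$ such that
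$$z\,\mu\big(\{k\in\mathcal R:|\mathbf h_j^{\mathsf H}\mathbf h_k|\ge z\}\big)\ge\frac{\mu(\mathcal R)}{2\ell}.$$

*Proof of Lemmas 2–4:* See Appendix C.

### B. The Greedy Covariance Algorithm

The algorithm builds a downlink covariance $\mathbf W$ and a covered set $\mathcal C$. Strong devices are covered isotropically. Weak devices are covered by matched beams, which are selected by the uplink gain they add per unit of downlink power.

Let $\tau_0=\max_k\min\{\|\mathbf h_k\|^2,\|\mathbf g_k\|^2\}$. For each target $\tau=2^i\tau_0$ with integer $0\le i\le2\log_2K$, divide all channels by $\sqrt\tau$ and perform three steps.

1. *Initialization.* Set $\mathbf W=\mathbf I/N$, $\mathcal C=\{k:\|\mathbf h_k\|^2\ge\nu\}$ and $b=0$.

2. *Greedy covering.* While $b<1$, search for $j\notin\mathcal C$ and $z\in\mathcal Z$ such that $\mathcal B=\{k\notin\mathcal C:|\mathbf h_j^{\mathsf H}\mathbf h_k|\ge z\}$ satisfies
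$$\widehat G(\mathcal B)^2\ge\frac1{32\ell^2z^2}.\tag{4}$$
If there is no such pair, leave the loop. Otherwise update
$$\mathbf W\leftarrow\mathbf W+\frac{\mathbf h_j\mathbf h_j^{\mathsf H}}{\nu z^2},\qquad \mathcal C\leftarrow\mathcal C\cup\mathcal B,\qquad b\leftarrow b+z^{-2}.$$

3. *Rounding.* Set $\mathbf u=\mathbf u_{\mathcal C}$. Draw $\mathbf w$ as in Lemma 3 from $\mathbf W/6$, and set $\mathcal S=\{k\in\mathcal C:x_k\ge1/(768\nu)\}$.

Finally, keep the triple with the smallest $\Phi$ on the unscaled channels, and convert it to a design by Lemma 1(b).

**Theorem 1.** For arbitrary channels, any $K$ and either uplink mode, the algorithm runs in polynomial time and has ratio $O(\sqrt N)$ for $H$, with an absolute constant. In the transmit-receive mode, it also has ratio $O(\sqrt N)$ for $\mathcal E$, with a constant depending only on $\lambda,L,\eta,J$.

*Proof:* See Appendix D.

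**Remark 2.** The output can initialize the descent method of [6], which inherits the guarantee if it keeps its best iterate. In the transmit-receive mode, the $T$-round objective of [6] is a sum of per-round objectives with positive, design-independent weights. For given normalized channels, Theorem 1 therefore applies to that objective too, without knowledge of future channels.

### C. Special Case of Quadratic Losses

The first term of (2) accounts for the bias that nonlinear local training creates from zero-mean downlink noise. For quadratic losses this bias vanishes, and the design problem becomes easier.

**Proposition 2.** In the setting of Section III-B, fix a quadratic loss $F$ with known Hessian. Its error floor can be minimized over transmit-receive designs in polynomial time within an absolute constant factor.

*Proof:* See Appendix E.

### D. Separate Downlink and Uplink Design

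Call a design rule *separate* if the distribution of $\mathbf w$ depends only on the downlink channels. The uplink beam and the powers may still be chosen with full knowledge of both links. This class contains the separate-link baseline of [6].

**Proposition 3.** Every separate rule has ratio $\Omega(N)$, regardless of its running time. Some polynomial-time separate rule has ratio $O(N)$.

*Proof:* See Appendix E.

## V. Hardness of Joint Downlink-Uplink Design

We use the standard planted clique conjecture; see, e.g., [13].

**Assumption 1.** For every $\delta\in(0,1/2)$, no randomized polynomial-time test distinguishes the following two distributions with error probabilities tending to zero:

- the random graph $G(n,1/2)$;
- the same graph with a clique added on $\lceil n^{1/2-\delta}\rceil$ uniformly random vertices.

**Theorem 2.** Fix the learning parameters and $\epsilon\in(0,1/2)$. Under Assumption 1, no randomized polynomial-time algorithm has ratio $N^{1/2-\epsilon}$ for $H$, in either mode, or for $\mathcal E$. This holds even when $K=N^2$, all downlink channels have the same norm, and $\mathbf g_k=\gamma\mathbf h_k$ for a common $\gamma>0$.

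*Proof:* See Appendix F.

The reduction assigns a device to each *pair* of vertices. A clique of size about $\sqrt N$ then gives about $N$ devices that share a beam of gain about $\sqrt N$. Without a clique, every group of that size has only polylogarithmic common gain, and every smaller group has a weak uplink.

A weaker conclusion follows from a worst-case assumption, the exponential time hypothesis (ETH).

**Proposition 4.** Under ETH, for every $\epsilon\in(0,1/2)$, no deterministic polynomial-time algorithm has ratio $\exp(\ln^\epsilon N)$ for $H$, even when $K=N$.

*Proof:* See Appendix G.

## VI. Conclusion

Under the planted clique conjecture, the best polynomial-time ratio for joint downlink-uplink beamforming has exponent $1/2$ in the number of antennas. This holds both for the objective of [6] and for the worst-case error floor. Separate design has ratio $\Theta(N)$, and quadratic losses admit a constant ratio.

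These are worst-case scaling laws. Our constants are not optimized, and the hard channels are constructed, with an uplink much weaker than the downlink. The exact exponent for $K\ll N^2$ remains open, as does a proof of Theorem 2 from $\mathrm P\ne\mathrm{NP}$ or a comparable worst-case assumption.

## Appendix A: Proof of Proposition 1

Let $\Psi$ be the map given by $J$ gradient steps. It fixes $\boldsymbol\theta^\star$. Since $\eta L<1$, it is Lipschitz with constant $q=(1-\eta\lambda)^J$. One round is
$$\boldsymbol\theta_{t+1}=\sum_k\rho_k\Psi(\boldsymbol\theta_t+\mathbf n_{k,t})+\mathbf n_t .$$
The noise variances per real entry are $\sigma_k^2=1/(2x_k)$ and $\sigma^2=1/(2A^2)$. With $\bar\sigma=\sum_k\rho_k\sigma_k$, we have $H_0=2V\bar\sigma^2+\sigma^2$.

*Upper bound.* Let $d_t^2=\mathbb E\|\boldsymbol\theta_t-\boldsymbol\theta^\star\|^2$. Minkowski's inequality gives $d_{t+1}\le qd_t+\sqrt D(\bar\sigma+\sigma)$. By smoothness,
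$$\mathcal E\le\frac{LD}{(1-q)^2}(\bar\sigma^2+\sigma^2).$$

*Lower bound.* Take $F(\boldsymbol\theta)=\sum_if(\theta_i-\theta_i^\star)$, where $f(y)=Ly^2/2$ for $y\ge0$ and $f(y)=\lambda y^2/2$ for $y<0$. Gradient steps preserve the sign of each coordinate error. With $p=(1-\eta L)^J<q$, the map $\Psi$ acts on such an error as
$$y\mapsto\tfrac{p+q}2\,y-\tfrac{q-p}2\,|y| .$$
For a centered Gaussian $n$ of variance $\sigma_k^2$ and any fixed $y$, symmetry gives $\mathbb E|y+n|\ge\mathbb E|n|=\sigma_k\sqrt{2/\pi}$. Each coordinate error $y_t$ therefore satisfies
$$\mathbb Ey_{t+1}\le\tfrac{p+q}2\,\mathbb Ey_t-\frac{(q-p)\bar\sigma}{\sqrt{2\pi}} .$$
Hence $\limsup_t\mathbb Ey_t\le-(q-p)\bar\sigma/\sqrt{2\pi}$. The fresh uplink noise also gives $\operatorname{Var}(y_t)\ge\sigma^2$ for $t\ge1$. By strong convexity,
$$\mathcal E\ge\frac{\lambda D}2\Big(\frac{(q-p)^2}{2\pi}\bar\sigma^2+\sigma^2\Big).\qquad\blacksquare$$

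## Appendix B: Proof of Lemma 1

(a) Let $\mathcal S=\{k:x_k\ge V/(4H_0)\}$. The first entry of (3) is at most $4H_0$. By (2),
$$\sum_{k\notin\mathcal S}|\mathrm{Re}\,\rho_k|\le\sqrt{\frac V{4H_0}}\sum_k\frac{|\mathrm{Re}\,\rho_k|}{\sqrt{x_k}}\le\frac12 .$$
Since $\sum_k\rho_k=1$, we get $\sum_{k\in\mathcal S}|\rho_k|\ge1/2$. Thus $\sum_{k\in\mathcal S}|\mathbf u^{\mathsf H}\mathbf g_k|\ge|A|/2$. The second entry of (3) is then at most $4/|A|^2\le8H_0$.

(b) Let $M=\sum_{k\in\mathcal S}|\mathbf u^{\mathsf H}\mathbf g_k|$. In the receive-only mode, partition the numbers $\mathbf u^{\mathsf H}\mathbf g_k$, $k\in\mathcal S$, among the four quadrants. Set $a_k=1$ in the quadrant with the largest total modulus, and $a_k=0$ for all other devices.

Projection onto the bisector of that quadrant gives $|A|\ge M/(4\sqrt2)$. Also, $\mathrm{Re}(\alpha_j\bar\alpha_k)\ge0$ for all $j,k$. This implies $\mathrm{Re}\,\rho_k\ge0$ and $\sum_k|\rho_k|^2\le1$. Since $V+1\le5V$,
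$$H\le\frac{V+1}{\min_{k\in\mathcal S}x_k}+\frac{16}{M^2}\le21\Phi .$$
In the transmit-receive mode, let exactly the devices in $\mathcal S$ transmit, at full power. Then $A=M$, and the same inequalities hold. $\blacksquare$

## Appendix C: Proofs of Lemmas 2–4

*Lemma 2.* Exchanging two maximizations gives
$$G(\mathcal S)=\max_{|c_k|=1}\Big\|\sum_{k\in\mathcal S}c_k\mathbf g_k\Big\| .$$
Let $\mathbf y,\mathbf y'$ be maximizing sums for two disjoint sets. One of $\|\mathbf y\pm\mathbf y'\|^2$ is at least $\|\mathbf y\|^2+\|\mathbf y'\|^2$, which proves the first claim.

For Hermitian $\mathbf Q\succeq0$, SDR with randomized rounding returns a vector $\mathbf c$ with unit-modulus entries such that $\mathbb E[\mathbf c^{\mathsf H}\mathbf Q\mathbf c]$ is at least $\pi/4$ times the maximum over all such vectors [16]. The value never exceeds that maximum. It therefore reaches half of the maximum with probability at least $\pi/2-1>1/2$, and the slack allows for a numerical solution of the relaxation.

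Apply this to the Gram matrix of the $\mathbf g_k$, $k\in\mathcal S$, and keep the best of polynomially many trials. Normalizing $\sum_kc_k\mathbf g_k$ gives $\mathbf u_{\mathcal S}$. If $G(\mathcal S)=0$, any beam will do. $\blacksquare$

*Lemma 3.* Markov's inequality gives $\Pr(\|\boldsymbol\xi\|^2>8)\le1/8$. Each $|\boldsymbol\xi^{\mathsf H}\mathbf h_k|^2$ is exponential with mean $\mathbf h_k^{\mathsf H}\mathbf W\mathbf h_k$. It falls below $1/16$ of its mean with probability at most $1/16$. By Markov's inequality again, such devices carry more than half of the weight with probability at most $1/8$. A union bound completes the proof. $\blacksquare$

*Lemma 4.* Choose phases $c_k$ with $c_k\mathbf w^{\mathsf H}\mathbf h_k\ge1$. Then
$$\mu(\mathcal R)^2\le\Big\|\sum_{k\in\mathcal R}\mu_kc_k\mathbf h_k\Big\|^2\le\sum_{j,k\in\mathcal R}\mu_j\mu_k|\mathbf h_j^{\mathsf H}\mathbf h_k| .$$
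So some $j\in\mathcal R$ has $\sum_{k\in\mathcal R}\mu_k|\mathbf h_j^{\mathsf H}\mathbf h_k|\ge\mu(\mathcal R)$. All these inner products have modulus at most $\nu$, and every $y\in[0,\nu]$ satisfies
$$y\le\tfrac12+\sum_{z\in\mathcal Z}z\,\mathbf 1\{y\ge z\}.$$
Therefore
$$\sum_{z\in\mathcal Z}z\,\mu\big(\{k\in\mathcal R:|\mathbf h_j^{\mathsf H}\mathbf h_k|\ge z\}\big)\ge\mu(\mathcal R)/2 .$$
The largest of the $\ell$ terms gives the claim. $\blacksquare$

## Appendix D: Proof of Theorem 1

*Running time.* Each update adds at least one device to $\mathcal C$. Each target thus needs $O(K^2\ell)$ calls to Lemma 2. We choose the number of trials so that all calls succeed with probability at least $11/12$, and assume below that they do.

*The target.* Matched beams for a single device give $1/\Phi^\star\ge\tau_0$. An optimal set contains a device with $\|\mathbf h_k\|^2\ge1/\Phi^\star$ and $\|\mathbf g_k\|^2\ge1/(K^2\Phi^\star)$. Hence $1/\Phi^\star\le K^2\tau_0$, and some target satisfies $\tau\le1/\Phi^\star<2\tau$.

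Fix this target and an optimal triple $(\mathbf w^\star,\mathbf u^\star,\mathcal S^\star)$. On the scaled channels, put $\mu_k=|\mathbf u^{\star\mathsf H}\mathbf g_k|$. Then
$$|\mathbf w^{\star\mathsf H}\mathbf h_k|\ge1\quad(k\in\mathcal S^\star),\qquad \mu(\mathcal S^\star)\ge1 .$$

*The downlink.* Both the initialization and the updates ensure that $\mathbf h_k^{\mathsf H}\mathbf W\mathbf h_k\ge1/\nu$ for all $k\in\mathcal C$. A selected $j$ has $\|\mathbf h_j\|^2<\nu$, so its update raises the trace by at most $z^{-2}\le4$. At termination, $b\le5$ and $\operatorname{tr}\mathbf W\le1+b\le6$.

*The uplink.* We claim that, at termination,
$$G(\mathcal C)^2\ge\frac1{32\ell^2}.\tag{5}$$
Suppose first that $b\ge1$. The selected sets are disjoint, so Lemma 2 and (4) give $G(\mathcal C)^2\ge b/(32\ell^2)$.

Otherwise, no pair satisfies (4). Let $\mathcal R=\mathcal S^\star\setminus\mathcal C$. If $\mu(\mathcal R)\ge1/2$, Lemma 4 gives a pair $(j,z)$ whose set $\mathcal B$ has
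$$G(\mathcal B)\ge\mu(\mathcal B\cap\mathcal R)\ge\frac1{4\ell z}.$$
By Lemma 2, this pair satisfies (4), a contradiction. Hence $G(\mathcal C)\ge\mu(\mathcal S^\star\cap\mathcal C)>1/2$, which proves (5).

*Rounding.* By (5) and Lemma 2, the weights $|\mathbf u^{\mathsf H}\mathbf g_k|$ on $\mathcal C$ sum to at least $1/(8\ell)$. Apply Lemma 3 to these weights and $\mathbf W/6$. With probability at least $3/4$,
$$\min_{k\in\mathcal S}x_k\ge\frac1{768\nu},\qquad\sum_{k\in\mathcal S}|\mathbf u^{\mathsf H}\mathbf g_k|\ge\frac1{16\ell}.$$
Undoing the scaling, with overall probability at least $2/3$ we have
$$\Phi\le2\max\{768\sqrt N,\ 256\ell^2\}\,\Phi^\star=O(\sqrt N)\,\Phi^\star .$$
Lemma 1 and Proposition 1 complete the proof. $\blacksquare$

## Appendix E: Proofs of Propositions 2 and 3

*Proposition 2.* Let $\lambda_i$ be the Hessian eigenvalues and $q_i=(1-\eta\lambda_i)^J$. In the eigenbasis, each error coordinate follows a linear recursion with limiting variance
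$$\frac1{2(1-q_i^2)}\Big(q_i^2\sum_k\frac{\rho_k^2}{x_k}+\frac1{A^2}\Big).$$
The floor is therefore $c_1\sum_k\rho_k^2/x_k+c_2/A^2$ for known $c_1,c_2>0$.

Given $\mathbf u$ and a probability vector $\boldsymbol\rho$, the largest feasible $A$ is $\min_{k:\rho_k>0}|\mathbf u^{\mathsf H}\mathbf g_k|/\rho_k$. A relaxation of the design problem is thus to minimize
$$c_1\sum_k\frac{\rho_k^2}{\mathbf h_k^{\mathsf H}\mathbf W\mathbf h_k}+c_2\max_k\frac{\rho_k^2}{\mathbf g_k^{\mathsf H}\mathbf U\mathbf g_k}$$
over probability vectors $\boldsymbol\rho$ and unit-trace $\mathbf W,\mathbf U\succeq0$. Each fraction is quadratic over linear, so this is a semidefinite program.

Apply Lemma 3 to $\mathbf W$ with weights $\rho_k$. Apply it again to $\mathbf U$ and the uplink channels of the surviving devices. Success can be checked, so failed draws are repeated. The remaining devices have total weight at least $1/4$, and renormalizing multiplies each weight by at most $4$. The resulting design exceeds the relaxed value by a factor of at most $16\cdot128$. $\blacksquare$

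*Proposition 3.* By Lemma 1, it suffices to consider $\Phi$.

For the lower bound, take $K=N$ and $\mathbf h_k=\mathbf e_k$. A separate rule has an index $j$ with $\mathbb E|w_j|^2\le1/N$. Set $\mathbf g_j=\mathbf e_j$ and all other uplink channels to zero, so that $\Phi^\star=1$. Every triple with finite value has $j\in\mathcal S$. Hence $\Phi\ge|w_j|^{-2}\ge N/2$ with probability at least $1/2$.

For the upper bound, draw $\mathbf w$ from Lemma 3 with $\mathbf W=\mathbf I/N$. In the analysis, use the weights $|\mathbf u^{\star\mathsf H}\mathbf g_k|$ on an optimal set, where $\|\mathbf h_k\|^2\ge1/\Phi^\star$. With probability at least $3/4$, the set $\{k:x_k\ge1/(32N\Phi^\star)\}$ has $G^2\ge1/(4\Phi^\star)$. Applying Lemma 2 to each of the at most $K$ nonempty superlevel sets of $(x_k)$ gives $\Phi\le32N\Phi^\star$. $\blacksquare$

## Appendix F: Proof of Theorem 2

We use the restricted isometry theorem for bounded orthonormal systems [17, Theorem 12.31], in the following form.

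> There is an absolute constant $C$ with the following property. Let $K$ functions on a probability space be orthonormal and bounded by $1$ in modulus. Form the $N\times K$ matrix of their values at $N$ independent sample points. If $N\ge Cs\ln^4K$, then, with probability at least $1-K^{-\ln^3K}$, every submatrix with at most $s$ columns has squared spectral norm at most $2N$.

*Construction.* Set $\delta=\epsilon/6$. Given a graph on $n$ vertices, put $N=\lfloor n/3\rfloor$ and $m=\lfloor n^{1/2-\delta}/4\rfloor$. Fix disjoint vertex sets $\mathcal U_0,\mathcal U_1,\mathcal U_2$ of size $N$. Let $b_{iv}=1$ if $iv$ is an edge, and $b_{iv}=-1$ otherwise.

The antennas are indexed by $\mathcal U_0$, and the $K=N^2$ devices by $\mathcal U_1\times\mathcal U_2$. In the normalization $V=1$ of Section III-C, device $(v,v')$ has channels
$$\mathbf h_{v,v'}=(b_{iv}b_{iv'})_{i\in\mathcal U_0},\qquad \mathbf g_{v,v'}=m^{-2}\,\mathbf h_{v,v'} .$$

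*Graph with a planted clique.* The number of clique vertices in each $\mathcal U_i$ is hypergeometric with mean $(1+o(1))n^{1/2-\delta}/3$. By Chebyshev's inequality, each set contains at least $m$ of them with probability $1-o(1)$. Select $m$ in each set.

Let $\mathbf w=\mathbf u$ be the normalized indicator of the selected antennas, and let $\mathcal S$ consist of the $m^2$ selected pairs. For each $k\in\mathcal S$ we have $\mathbf w^{\mathsf H}\mathbf h_k=\sqrt m$. Also $\sum_{k\in\mathcal S}|\mathbf u^{\mathsf H}\mathbf g_k|=\sqrt m$. Hence
$$\Phi^\star\le1/m.\tag{6}$$

*Graph without a planted clique.* The vectors $(b_{iv})_{v\in\mathcal U_1\cup\mathcal U_2}$, for $i\in\mathcal U_0$, are independent uniform points of $\{\pm1\}^{2N}$. The functions $\mathbf y\mapsto y_vy_{v'}$ are distinct Walsh characters, so they are orthonormal and have modulus $1$. Their values at these points form the downlink channel matrix.

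The quoted theorem therefore applies with $s=\lfloor N/(C\ln^4K)\rfloor$. With probability $1-o(1)$,
$$\sum_{k\in\mathcal T}|\mathbf v^{\mathsf H}\mathbf h_k|^2\le2N\quad\text{for all unit }\mathbf v\text{ and all }|\mathcal T|\le s.\tag{7}$$
Consider any triple $(\mathbf w,\mathbf u,\mathcal S)$.

- If $|\mathcal S|\ge s$, apply (7) to $\mathbf w$ and any $s$ members of $\mathcal S$. This gives $\min_{k\in\mathcal S}x_k\le2N/s$.
- If $|\mathcal S|<s$, apply (7) to $\mathbf u$. By Cauchy–Schwarz, $\big(\sum_{k\in\mathcal S}|\mathbf u^{\mathsf H}\mathbf g_k|\big)^2\le2Ns/m^4$.

Consequently,
$$\Phi^\star\ge\phi_0:=\min\Big\{\frac s{2N},\ \frac{m^4}{2Ns}\Big\}.\tag{8}$$

*The test.* Since $m=\Theta(N^{1/2-\delta})$ and $s=\Theta(N/\ln^4N)$, the gap between (6) and (8) is
$$m\phi_0=\Omega(N^{1/2-5\delta}).$$
Suppose that an algorithm as in the theorem exists. By Lemma 1 and Proposition 1, it gives ratio $O(N^{1/2-6\delta})$ for $\Phi$. Run it $n$ times, and report a clique if some resulting triple has $\Phi<\phi_0$.

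By (8), a false report has probability $o(1)$. When (6) holds and $n$ is large, each run finds such a triple with probability at least $2/3$. Both error probabilities thus tend to zero, which contradicts Assumption 1. $\blacksquare$

## Appendix G: Proof of Proposition 4

By [18, Theorem 2.5], under ETH and for every $\epsilon'<1/2$, no polynomial-time algorithm approximates $\|\mathbf B\|_{2\to4}=\max_{\|\mathbf w\|=1}\|\mathbf B\mathbf w\|_4$ for $N\times N$ matrices within $\exp(\ln^{\epsilon'}N)$. For real $\mathbf B$, allowing complex $\mathbf w$ changes this norm by at most a factor $\sqrt2$.

Let the rows of $\mathbf B$ be $\mathbf h_k^{\mathsf H}$. Let $\tau_s$ be the maximum, over unit $\mathbf w$, of the $s$th largest $x_k$. Then
$$\|\mathbf B\|_{2\to4}^4\le\sum_s\tau_s^2\le(1+\ln N)\max_ss\tau_s^2 .$$
For the maximizing $s$, we have $\tau_1/\sqrt N\le\tau_s\le\tau_1=\max_k\|\mathbf h_k\|^2$. A polynomial-size enumeration therefore includes this $s$ and some $\tau\in(\tau_s/2,\tau_s]$.

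Set every $\mathbf g_k=(\sqrt\tau/s)\mathbf e_1$, so that $\Phi^\star\le1/\tau$. A solution with ratio $r$ for $\Phi$ serves at least $s/\sqrt r$ devices with $x_k\ge\tau/r$. Its beam satisfies $\|\mathbf B\mathbf w\|_4^4\ge s\tau^2/r^{5/2}$.

The best enumerated beam thus approximates $\|\mathbf B\|_{2\to4}^4$ within $O(r^{5/2}\ln N)$. For $r=168\exp(\ln^\epsilon N)$, this contradicts the cited result with any $\epsilon'\in(\epsilon,1/2)$. $\blacksquare$

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[2] K. Yang, T. Jiang, Y. Shi, and Z. Ding, "Federated learning via over-the-air computation," *IEEE Trans. Wireless Commun.*, 2020.

[3] M. M. Amiri, D. Gündüz, S. R. Kulkarni, and H. V. Poor, "Convergence of federated learning over a noisy downlink," *IEEE Trans. Wireless Commun.*, 2022.

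[4] X. Wei and C. Shen, "Federated learning over noisy channels: Convergence analysis and design examples," *IEEE Trans. Cogn. Commun. Netw.*, 2022.

[5] W. Guo, R. Li, C. Huang, X. Qin, K. Shen, and W. Zhang, "Joint device selection and power control for wireless federated learning," *IEEE J. Sel. Areas Commun.*, 2022.

[6] C. Zhang, M. Dong, B. Liang, A. Afana, and Y. Ahmed, "Improving wireless federated learning via joint downlink-uplink beamforming over analog transmission," arXiv:2502.02034, 2025.

[7] N. D. Sidiropoulos, T. N. Davidson, and Z.-Q. Luo, "Transmit beamforming for physical-layer multicasting," *IEEE Trans. Signal Process.*, 2006.

[8] Z.-Q. Luo, N. D. Sidiropoulos, P. Tseng, and S. Zhang, "Approximation bounds for quadratic optimization with homogeneous quadratic constraints," *SIAM J. Optim.*, 2007.

[9] E. Matskani, N. D. Sidiropoulos, Z.-Q. Luo, and L. Tassiulas, "Efficient batch and adaptive approximation algorithms for joint multicast beamforming and admission control," *IEEE Trans. Signal Process.*, 2009.

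[10] S. O. Chan, D. Papailiopoulos, and A. Rubinstein, "On the approximability of sparse PCA," in *Proc. COLT*, 2016.

[11] S. B. Hopkins and S. Tiegel, "Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications," preprint, 2026.

[12] S. Khuller, A. Moss, and J. Naor, "The budgeted maximum coverage problem," *Inf. Process. Lett.*, 1999.

[13] Q. Berthet and P. Rigollet, "Complexity theoretic lower bounds for sparse principal component detection," in *Proc. COLT*, 2013.

[14] T. Wang, Q. Berthet, and Y. Plan, "Average-case hardness of RIP certification," in *Proc. NeurIPS*, 2016.

[15] M. Rudelson, "Row products of random matrices," *Adv. Math.*, 2012.

[16] A. M.-C. So, J. Zhang, and Y. Ye, "On approximating complex quadratic optimization problems via semidefinite programming relaxations," *Math. Program.*, 2007.

[17] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

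[18] B. Barak, F. G. S. L. Brandão, A. W. Harrow, J. Kelner, D. Steurer, and Y. Zhou, "Hypercontractivity, sum-of-squares proofs, and their applications," in *Proc. STOC*, 2012; full version arXiv:1205.4484.
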